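# On local maxima in the extended promotion time cure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended promotion time cure model of Portier, Van Keilegom and El Ghouch (2018) allows an arbitrary parametric risk function $g$. It is fitted by maximizing a Cox-type partial likelihood, which need not be concave. We determine the risk functions for which a local search can be trusted. Among regular analytic families with at least two parameters, the limiting criterion has no spurious local maximum, whatever the true parameter and the design, if and only if a fixed power of $g$, or its logarithm, is linear after reparametrization. For these families and bounded risks, every root of the score equation estimates the cure probabilities at the parametric rate, up to a logarithm. Every other family has spurious maxima that persist as the sample grows, under some correctly specified design. We also show that the exponential is the only monotone analytic link for which the classical promotion time model escapes such maxima.

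## 1 Introduction

Cure models describe a survival time $T$ that is infinite with positive probability. Given covariates $X\in\mathbb R^d$, the promotion time cure model (Yakovlev and Tsodikov, 1996; Zeng, Yin and Ibrahim, 2006) is
$$\mathcal P_2=\big\{S(t|x)=\exp(-\eta(\beta_1+\beta_2^Tx)F(t))\big\},$$
where $\eta$ is a known link and $F$ is an unknown distribution function. Its nonparametric maximum likelihood estimator (NPMLE) involves an implicit Lagrange multiplier. Portier, Van Keilegom and El Ghouch (2018), hereafter PVE, list local optima among the resulting difficulties, and propose instead
$$\mathcal P_3=\big\{S(t|x)=\exp(-g(\gamma,x)\,\theta F(t))\big\},$$
with $\gamma\in\mathbb R^q$, $\theta>0$ and $g$ left to the analyst. Here the NPMLE of $\gamma$ maximizes an explicit partial likelihood. PVE derive the limit law of the global maximizer. They compute it by Newton–Raphson, with $\log g$ a linear, cubic or sinusoidal function of $\gamma^Tx$.

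For $g=\exp(\gamma^Tx)$, concavity guarantees that a root of the score is the global maximizer (Andersen and Gill, 1982). For other risk functions the available guarantees are local. Prentice and Self (1983) develop the large-sample theory and point out that the observed information need not be positive semidefinite. Tan and Peng (2013) prove concavity and uniqueness near the true value. For the closely related softmax likelihood with a link applied to a linear index, Sablica, Hornik and Rusch (2026) show that only the exponential link gives concavity for all data. Zilberstein et al. (2026) study stationary points for the exponential risk under truncation, where the nonconcavity comes from the sampling scheme.

Concavity is more than one needs. It is enough that, when the model is true, the limiting criterion has no wrong local maximum. Which functions $g$ have this property for every distribution of the covariates and of the censoring? We have not found this question in the literature. We answer it without assuming any index structure, and our contributions are the following.

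1. We show that the property holds exactly for the *power-linear* families, whose prototype is the Box–Cox risk $(1+\rho\gamma^Tz(x))^{1/\rho}$ with $\rho$ fixed.
2. For these families we prove a finite-sample bound that holds simultaneously for all roots of the score. It needs no eigenvalue condition on the design and allows $q$ to grow with $n$.
3. We show that every nonlinear link fitted by PVE can have spurious maxima even without censoring before the cure threshold. We also settle the corresponding question for $\mathcal P_2$.

The families themselves are classical. Up to normalization they are the $\alpha$-families of information geometry (Amari and Nagaoka, 2000). The Box–Cox risk goes back to Guerrero and Johnson (1982), and Venzon and Moolgavkar (1988) single it out by an invariance under translations of the covariates. What is new is their characterization by the shape of the likelihood.

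Section 2 sets up the problem, Section 3 gives the main results and Section 4 treats particular models. All proofs are in the Appendices.

## 2 The data, the criterion, the families

### 2.1 Framework

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$, and $T$ and $C$ are independent given $X$. The model is correctly specified throughout:
$$S_0(t|x)=\exp(-g(\gamma_0,x)\Lambda_0(t)),\qquad \Lambda_0=\theta_0F_0 .$$
Here $F_0$ is absolutely continuous and $F_0(\tau)=1$ for a finite threshold $\tau$. Time integrals are over $[0,\tau]$ unless indicated otherwise.

The function $g$ is defined on $B\times\mathcal S$, where $B\subset\mathbb R^q$ and $\mathcal S\subset\mathbb R^d$ are open and connected. Write $g_\gamma=g(\gamma,\cdot)$, $g_0=g_{\gamma_0}$, and
$$\ell_\gamma=\log g_\gamma,\qquad d_\gamma=\nabla_\gamma\ell_\gamma,\qquad W_\gamma=\operatorname{span}(1,d_{\gamma,1},\dots,d_{\gamma,q}).$$
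We use the following assumptions.

- **(H1)** The function $g$ is positive and real analytic on $B\times\mathcal S$.
- **(H2)** For every $\gamma\in B$, $\dim W_\gamma=q+1$.
- **(H3)** If $\gamma\ne\gamma'$, then $g_\gamma/g_{\gamma'}$ is not constant.

A *design* is a law of $(X,C)$ such that $X$ has a density with compact support $\mathcal S_0\subset\mathcal S$, and $P(C>\tau|X)\ge\pi$ for some $\pi>0$. An analytic function that is constant on a set of positive measure is constant. So under every design, (H2) gives a nonsingular information matrix and (H3) gives identifiability.

### 2.2 The profile likelihood and its traps

Let $N_i(t)=\delta_i1\{Y_i\le t\}$ and $R_i(t)=1\{Y_i\ge t\}$, and define martingales by $dM_i=dN_i-g_0(X_i)R_i\,d\Lambda_0$. Put $\widehat Q_\gamma(t)=n^{-1}\sum_ig_\gamma(X_i)R_i(t)$. The profile log-likelihood of PVE and the associated cumulative hazard are
$$\widehat L(\gamma)=\frac1n\sum_{i=1}^n\delta_i\log\frac{g_\gamma(X_i)}{\widehat Q_\gamma(Y_i)},\qquad \widehat\Lambda_\gamma(t)=\frac1n\sum_{i=1}^n\int_0^t\frac{dN_i}{\widehat Q_\gamma}.\tag{1}$$
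The fitted survival function is $\widehat S_\gamma(t|x)=\exp(-g_\gamma(x)\widehat\Lambda_\gamma(t))$. Its value at $\tau$ is the fitted cure probability.

Let $\mu_t(dx)=P(X\in dx,\,Y\ge t)$ and $Q_\gamma(t)=\mu_t(g_\gamma)$. By Lemma C.2, $\widehat L$ converges uniformly on compact sets to $L(\gamma)=E[\delta\log(g_\gamma(X)/Q_\gamma(Y))]$. We call a closed ball $D\subset B$ a *trap* if
$$\max_{\partial D}L<\max_DL<L(\gamma_0).\tag{2}$$
With probability tending to one, the interior of a trap contains a local maximizer of $\widehat L$. This maximizer stays away from $\gamma_0$, and its log-likelihood falls short of the maximum by an amount of order $n$.

Replacing $dN$ by its compensator gives
$$L(\gamma_0)-L(\gamma)=\int k_{\mu_t}(\gamma)\,d\Lambda_0(t),\qquad k_\mu(\gamma)=\int g_0\log\frac{g_0\,\mu(g_\gamma)}{g_\gamma\,\mu(g_0)}\,d\mu .\tag{3}$$
The function $k_\mu$ is a multiple of a Kullback–Leibler divergence. It is nonnegative, it vanishes exactly when $g_0/g_\gamma$ is $\mu$-a.e. constant, and $k_{c\mu}=ck_\mu$. Differentiating,
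$$\nabla L(\gamma)=\int Q_\gamma(t)\operatorname{cov}_{\gamma,t}\big(d_\gamma,\;g_0/g_\gamma\big)\,d\Lambda_0(t),\tag{4}$$
where the covariance is taken under the probability $g_\gamma\,d\mu_t/Q_\gamma(t)$.

### 2.3 Power-linear families

We say that $g$ is *power-linear with exponent* $\rho\ne0$ if the functions $g_\gamma^\rho$, $\gamma\in B$, span a space $V$ of dimension at most $q+1$. Equivalently, $g=\{b(\gamma)^Tz(x)\}^{1/\rho}$ with $b$ and $z$ valued in $\mathbb R^{q+1}$.

We say that $g$ is *power-linear with exponent* $0$ if the constants and the functions $\ell_\gamma-\ell_{\gamma'}$ span a space $V$ of dimension at most $q+1$. This is a reparametrized Cox model, possibly with an offset.

The basic example is
$$g(\gamma,x)=\{1+\rho\gamma^Tz(x)\}^{1/\rho},\qquad z(x)\in\mathbb R^q.\tag{5}$$
It gives the Cox risk for $\rho=0$ and the linear excess relative risk for $\rho=1$. By Lemma C.1, under (H1) and (H2), $g$ is power-linear with exponent $\rho$ if and only if
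$$\frac{\partial^2\ell_\gamma}{\partial\gamma_j\partial\gamma_k}+\rho\,d_{\gamma,j}\,d_{\gamma,k}\in W_\gamma\qquad\text{for all }j,k,\gamma.\tag{6}$$

## 3 Local maxima

### 3.1 Characterization of the families without traps

The following is our main result.

**Proposition 1.** *Let $q\ge2$ and $d\ge1$. Under (H1)–(H3), the following are equivalent.*

*(i) The family $g$ is power-linear.*

*(ii) For every $(\gamma_0,\Lambda_0)$ and every design, $\gamma_0$ is the only stationary point of $L$ in $B$.*

*(iii) For every $(\gamma_0,\Lambda_0)$ and every design, there is no trap.*

*If they fail, then for every $\gamma_0$ in an open dense subset of $B$ and every $\Lambda_0$, some design has a trap.*

The harder direction rests on the following idea. Suppose that two parameter values give the same hazard ratio on $q$ pairs of covariate values, and that these ratios determine the parameter locally. A design that essentially compares only those pairs then has two separate peaks. We show that only power-linear families avoid this configuration.

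The condition $q\ge2$ cannot be removed. Take $g=\exp(e^{\gamma x})$ with $\gamma,x>0$, which violates (6) for every $\rho$. For $\gamma\neq\gamma_0$, both $d_\gamma$ and $g_0/g_\gamma$ are strictly monotone in $x$, so (4) does not vanish.

### 3.2 Accuracy of all roots of the score

**Proposition 2.** *Assume (H1) and (H2), and let $g$ be power-linear with exponent $\rho$. Let $B_0\subset B$ contain $\gamma_0$, and suppose that $\kappa^{-1}\le g\le\kappa$ on $B_0\times\mathcal S_0$. There is a constant $K$, depending only on $(\rho,\kappa,\theta_0,\pi)$, with the following property. For all $n\ge2$ and $s>0$, with probability at least $1-e^{-s}$, every $\gamma\in B_0$ with $\nabla\widehat L(\gamma)=0$ satisfies*
$$\int\sup_t\big|\widehat S_\gamma(t|x)-S_0(t|x)\big|^2\,dP_X(x)\le K\,\frac{q\log n+s}{n}.\tag{7}$$
*If $g$ has the form (5) and $B_0$ is convex, the same holds for every local maximizer of $\widehat L$ on $B_0$, including those on the boundary.*

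The proof uses neither the density of $X$ nor smoothness in $x$, so it covers discrete covariates and spline bases. Testing the gradient in a direction pointing to the truth is a familiar device in nonconvex M-estimation (Loh and Wainwright, 2015; Mei, Bai and Montanari, 2018). The difficulty here is that one direction must work for all risk sets at once, and power-linearity supplies it.

For a fixed design, the root is eventually unique.

**Corollary 3.** *Assume (H1)–(H3), let $g$ be power-linear, and let $B_0\subset B$ be compact with $\gamma_0$ in its interior. With probability tending to one, $\nabla\widehat L$ has exactly one zero in $B_0$, and this zero maximizes $\widehat L$ on $B_0$.*

The limit laws and confidence intervals of PVE therefore apply to whichever root in $B_0$ an algorithm returns.

## 4 Application to particular models

### 4.1 Some risk functions

**Example 1 (directional model).** PVE consider $g=|\gamma^Tx|^k$ with $\gamma$ on the unit sphere, so that $q=d-1$. On a region where $\gamma^Tx>0$, this family is power-linear with exponent $1/k$. It has no traps.

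**Example 2 (product model).** Let $g=e^{\gamma_1x_1}(1+\gamma_2x_2)$ with $\gamma_2,x_2>0$. Each factor is power-linear. However, neither $d_{\gamma,1}^2$ nor $d_{\gamma,2}^2$ lies in $W_\gamma$. So (6) requires $\rho=0$ for $j=k=1$, and $\rho=1$ for $j=k=2$. The product therefore has traps. The same holds for the dose-response model obtained by setting $x_1=x_2$.

**Example 3 (estimated exponent).** In (5), take $z(x)=x$ and treat $\rho$ as an additional parameter, with $\rho,\gamma_j,x_j>0$. The space $W$ is spanned by $1$, the functions $x_j/(1+\rho\gamma^Tx)$ and $\log(1+\rho\gamma^Tx)$. It does not contain $x_1^2/(1+\rho\gamma^Tx)^2$. So (6) forces the exponent to equal the current value of $\rho$, which is not constant. Joint maximization over $(\rho,\gamma)$ can thus be trapped.

### 4.2 Index models

The designs in the proof of Proposition 1 use heavy, covariate-dependent censoring. For most index models this is unnecessary. The next result does not require (H1)–(H3).

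**Proposition 4.** *Let $d\ge2$ and $g=\exp\Gamma(\gamma^Tx)$ on $\mathbb R^d\times\mathbb R^d$, with $\Gamma$ continuously differentiable. Suppose that $\Gamma$ is analytic with $\Gamma'\ne0$ on an open interval $J$, and that its inverse $\Psi$ there is such that $\Psi,\Psi',\Psi''$ are linearly independent. Fix any linearly independent $\gamma_0,\gamma_1$, any $\Lambda_0$, and any law of $C$ with $P(C>\tau)>0$. Then every sufficiently small closed ball centered at $\gamma_1$ is a trap for some design in which $C$ has this law and is independent of $X$.*

The condition on $\Psi$ holds whenever $\Gamma'$ vanishes at a finite endpoint of $J$. Indeed, a linear relation would make $\Psi$ the restriction of an entire function, while $\Psi'$ is unbounded near a finite point. This covers $\Gamma(t)=\operatorname{sign}(t)|t|^k$ for $k>1$, $t^k$ for integers $k\ge2$, and $\sin(t^k)$ for integers $k\ge1$. These include fifteen of the sixteen links that PVE compare on their breast cancer data.

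**Example 4 (cubic link).** Let $\Gamma(t)=t^3$, $\gamma_0=(1,0)$ and $\gamma_1=(0,1)$. The points $(1,0)$, $(0,-1)$ and $(2^{1/3},1)$ all satisfy $x_1^3-x_2^3=1$, and their images under $d_{\gamma_1}(x)=3x_2^2x$ are affinely independent. As in Section A.4, if $X$ is uniform on small discs around these points, there is a trap around $\gamma_1$. The trap attributes to the second covariate an effect that is due to the first, although the link is monotone.

### 4.3 The promotion time cure model

For $\mathcal P_2$, put $g_\beta(x)=\eta(\beta_1+\beta_2^Tx)$. Up to a term that is free of $\beta$, the profile log-likelihood is
$$\widehat L_2(\beta)=\max_F\ \frac1n\sum_{i=1}^n\Big[\delta_i\log\big(ng_\beta(X_i)F\{Y_i\}\big)+\delta_i-g_\beta(X_i)F(Y_i)\Big].\tag{8}$$
The maximum is over distribution functions carried by the uncensored times.

**Proposition 5.** *Let $\eta:\mathbb R\to(0,\infty)$ be analytic and strictly monotone. If $\log\eta$ is affine, the upper level sets of $\widehat L_2$ are connected for every sample containing an event. Otherwise, for every $d\ge1$ and every $F_0$, there exist $\beta_0$, a design, a closed ball $D$ and $c>0$ such that, with probability tending to one,*
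$$\max_{\partial D}\widehat L_2+c<\max_D\widehat L_2<\widehat L_2(\beta_0)-c .$$

The second case includes $\eta(u)=\log(1+e^u)$, which gives a logistic cure probability.

The negative results above concern worst-case designs, built close to designs that fail to identify the parameter. They do not say that a given data set has a trap. They show that outside the stated families, a guarantee against traps requires assumptions on the design.

# Appendices

Section A proves the results above, using four statements (B.1)–(B.4) that are established in Section B. Section C contains the technical lemmas. Throughout, $\varphi_\rho(r)=(r^\rho-1)/\rho$ and $\varphi_0=\log$.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

*(i) implies (ii).* By (3), $\gamma_0$ is stationary. Let $\gamma\ne\gamma_0$ and $r=g_0/g_\gamma$. By Lemma C.1, $\varphi_\rho(r)=c+\xi^Td_\gamma$ for some $c$ and $\xi$. Then (4) gives
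$$\xi^T\nabla L(\gamma)=\int Q_\gamma(t)\operatorname{cov}_{\gamma,t}(\varphi_\rho(r),r)\,d\Lambda_0(t).$$
By (H1) and (H3), $r$ is not $\mu_t$-a.e. constant. Since $\varphi_\rho$ is strictly increasing, Chebyshev's covariance inequality shows that each covariance is positive. Hence $\nabla L(\gamma)\ne0$. This argument also holds for $q=1$.

*(ii) implies (iii).* A trap contains an interior maximizer different from $\gamma_0$.

It remains to prove the last assertion when (i) fails. Let $\gamma_0\ne\gamma_1$. Call $(x,x')$ a *tie* if $\ell_{\gamma_0}-\ell_{\gamma_1}$ has the same value at $x$ and $x'$. Call the ordered pair $(\gamma_0,\gamma_1)$ *ambiguous* if the vectors $d_{\gamma_1}(x)-d_{\gamma_1}(x')$, taken over all ties, span $\mathbb R^q$. We show in Section B that
$$\text{if }q\ge2,\text{ a family satisfying (H1) and (H2) with no ambiguous pair is power-linear.}\tag{B.1}$$

Suppose that $g$ is not power-linear. By Lemma C.1(b), neither is its restriction to any open ball of parameters. So every such ball contains an ambiguous pair $(\gamma_0,\gamma_1)$. Choose ties $(x_j,x_j')$, $j=1,\dots,q$, whose vectors form a basis. Let $\nu_j$ be uniform on $\{x_j,x_j'\}$, and put $k=\sum_jk_{\nu_j}$.

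The zeros of $k$ are the solutions $\gamma$ of
$$\ell_\gamma(x_j)-\ell_\gamma(x_j')=\ell_{\gamma_0}(x_j)-\ell_{\gamma_0}(x_j'),\qquad j=1,\dots,q.$$
By the inverse function theorem, $\gamma_1$ is an isolated solution. Hence $0=k(\gamma_1)<\min_{\partial D}k$ for a small closed ball $D$ centered at $\gamma_1$ and not containing $\gamma_0$.

Now spread each atom of each $\nu_j$ uniformly over a small ball. This changes $k$ arbitrarily little, uniformly on $D$. By (H1) and (H3), the new function $k$ vanishes only at $\gamma_0$. Thus
$$0<\min_Dk<\min_{\partial D}k.\tag{9}$$
These inequalities persist when $\gamma_0$ is moved slightly. So they can be arranged for every $\gamma_0$ in an open dense set.

In Section B we construct, for any $\Lambda_0$ and all small $\varepsilon>0$, a design such that, uniformly on $D$,
$$L(\gamma_0)-L(\gamma)=\varepsilon^q\{k(\gamma)+O(\varepsilon)\}.\tag{B.2}$$
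For small $\varepsilon$, (9) then gives (2). ∎

### A.2 Proof of Proposition 2

Here $c$ and $K$ denote positive constants that depend only on $(\rho,\kappa,\theta_0,\pi)$. Let $\mathcal R=\{g_0/g_\gamma:\gamma\in B_0\}$, with the supremum norm on $\mathcal S_0$. Its elements take values in $[\kappa^{-2},\kappa^2]$. It is a Lipschitz image of a bounded subset of $V$, so it contains a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le Kq\log n$.

Put $\zeta=s+K_0q\log n$, with $K_0$ a large constant. We may assume that $\zeta/n$ is below any prescribed positive constant, since otherwise (7) is trivial.

For $r=g_0/g_\gamma$, let $\widehat E_t$ denote the average over the $X_i$ with weights proportional to $g_\gamma(X_i)R_i(t)$. Set it to zero if the risk set is empty. Define $\bar r=E[r(X)]$, $\sigma^2(r)=\operatorname{var}r(X)$ and
$$U(r)=\sum_{i=1}^n\int\big\{\varphi_\rho(r(X_i))-\widehat E_t\varphi_\rho(r)\big\}\,dN_i(t).$$
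We show in Section B that, with probability at least $1-e^{-s}$, for all $\gamma\in B_0$,
$$U(r)\ge cn\sigma^2(r)-K\zeta,\tag{B.3}$$
$$\sup_t|\widehat\Lambda_\gamma(t)-\bar r\Lambda_0(t)|^2\le K\{\sigma^2(r)+\zeta/n\}.\tag{B.4}$$

With $\xi$ as in Section A.1, we have $U(r)=n\xi^T\nabla\widehat L(\gamma)$, which vanishes at a root. For the family (5) one can take $\xi=\gamma_0-\gamma$, so $U(r)\le0$ at any local maximizer on a convex $B_0$. In both cases (B.3) gives $\sigma^2(r)\le K\zeta/n$. Finally,
$$|\widehat S_\gamma(t|x)-S_0(t|x)|\le\kappa\,|\widehat\Lambda_\gamma(t)-\bar r\Lambda_0(t)|+\kappa\theta_0\,|\bar r-r(x)|,$$
and (7) follows from (B.4). ∎

### A.3 Proof of Corollary 3

By (3), $\nabla^2L(\gamma_0)=-\int Q_{\gamma_0}\operatorname{var}_{\gamma_0,t}(d_{\gamma_0})\,d\Lambda_0$, which is negative definite by (H2). Choose a closed ball in $B_0$, centered at $\gamma_0$, on which $\nabla^2L$ remains negative definite. On the rest of $B_0$, both $|\nabla L|$ and $L(\gamma_0)-L$ are bounded away from zero, by Section A.1, (3) and compactness.

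Now apply Lemma C.2. With probability tending to one, $\widehat L$ is strictly concave on the ball, has no stationary point in the rest of $B_0$, and attains its maximum over $B_0$ in the interior of the ball. ∎

### A.4 Proof of Proposition 4

As $s\to0$, $2\{\Psi(\cdot+s)-\Psi-s\Psi'\}/s^2$ converges to $\Psi''$. So we can fix a small $s\ne0$ and an interval $I$ on which $\Psi$, $\Psi'$ and $\Psi(\cdot+s)$ are defined and linearly independent. Let
$$\Sigma=\{x:\ \gamma_1^Tx=\Psi(u)\ \text{ and }\ \gamma_0^Tx=\Psi(u+s)\ \text{ for some }u\in I\}.$$
Every $u\in I$ occurs, because $\gamma_0$ and $\gamma_1$ are independent. On $\Sigma$ we have $\ell_{\gamma_0}-\ell_{\gamma_1}=s$ and $d_{\gamma_1}(x)=x/\Psi'(u)$.

Suppose that $\xi^Td_{\gamma_1}$ equals a constant $c$ on $\Sigma$. Since $\Sigma$ is invariant under translations orthogonal to $\gamma_0$ and $\gamma_1$, we must have $\xi=a\gamma_1+b\gamma_0$. Then $a\Psi+b\Psi(\cdot+s)=c\Psi'$, so $\xi=0$. Hence $\Sigma$ contains $d+1$ points whose images under $d_{\gamma_1}$ are affinely independent.

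First let $X$ be uniform on these points. Each measure $\mu_t=P(C\ge t)e^{-g_0\Lambda_0(t)}P_X$ charges all of them. By (3) and the inverse function theorem, $\gamma_1$ is an isolated global maximizer of $L$. So $\max_{\partial D}L<L(\gamma_1)$ for every small ball $D$ centered at $\gamma_1$. This inequality survives when the atoms are spread over small enough balls.

For $\gamma\in D$, the $x$-gradient of $\ell_{\gamma_0}-\ell_\gamma$ is $\Gamma'(\gamma_0^Tx)\gamma_0-\Gamma'(\gamma^Tx)\gamma$. It is nonzero at the chosen points, since $\gamma$ and $\gamma_0$ are independent when $D$ is small. After spreading, $g_0/g_\gamma$ is therefore not a.s. constant, and $\max_DL<L(\gamma_0)$. ∎

### A.5 Proof of Proposition 5

Suppose that $\log\eta$ is affine. The objective in (8) is then concave in the unconstrained variables $\beta_2$ and $\log(\eta(\beta_1)F\{Y_i\})$, and $\beta$ is a continuous function of these variables. Each upper level set of $\widehat L_2$ is a continuous image of a convex set, hence connected.

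Now suppose that $\Gamma=\log\eta$ is not affine. Regard $g_\beta$ as a family with $q=d+1$ and $\mathcal S=\mathbb R^d$, on a small ball $B$ where $\beta_2\ne0$.

*The family satisfies (H1)–(H3).* Analyticity is clear. Suppose that $\Gamma'(\beta_1+\beta_2^Tx)(\xi_1+\xi_2^Tx)\equiv c$ with $\xi\ne0$. Neither analytic factor vanishes identically, so $c\ne0$. The affine factor then has no zero, so $\xi_2=0$ and $\Gamma'$ is constant, a contradiction. This proves (H2). After shrinking $B$, (H3) follows from the inverse function theorem applied to $q$ suitable differences $\ell_\beta(x_j)-\ell_\beta(x_0)$.

*The family is not power-linear.* Suppose it were, and put $f=\eta^\rho$, or $f=\Gamma$ if $\rho=0$. By Lemma C.1(b), the functions $f(\beta_1+\beta_2^Tx)$, $\beta\in\mathbb R^{d+1}$, span a space of dimension at most $d+2$. Differentiate in $\beta_2$ at $\beta_2=0$. If $f'''\not\equiv0$, this space contains the $d+3$ independent functions $1,x_1,\dots,x_d,x_1^2,x_1^3$, which is impossible. So $f$ is a strictly monotone polynomial of degree at most two, that is, a nonconstant affine function. Positivity excludes $\rho\ne0$, and our assumption excludes $\rho=0$.

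*The trap passes to $\widehat L_2$.* Take $\beta_0$, $D$ and the designs of Section A.1, with $\Lambda_0=F_0$. By the construction in Section B, the support of $X$ does not depend on $\varepsilon$, and there is a time $t_q$ with $F_0(t_q)=\varepsilon$ and $P(Y>t_q)\le\varepsilon^{q+1}$.

The uncensored times are a.s. distinct. Writing $F\{Y_i\}=c_i/(n\widehat Q_\beta(Y_i))$, the objective in (8) becomes
$$\widehat L(\beta)-n^{-1}\sum_i\delta_i(c_i-1-\log c_i).$$
Hence $\widehat L_2\le\widehat L$. For a lower bound, take $c_i=1$ if $Y_i\le t_q$, and otherwise
$$c_i=\frac{1-\widehat\Lambda_\beta(t_q)}{\widehat\Lambda_\beta(\tau)-\widehat\Lambda_\beta(t_q)} .$$
This gives $F$ total mass one.

Let $\kappa$ bound $g_\beta/g_{\beta_0}$ and its inverse on $D\times\mathcal S_0$. The increments of $\widehat\Lambda_\beta$ are within a factor $\kappa$ of those of $\widehat\Lambda_{\beta_0}$, which converges to $F_0$. If $\varepsilon<1/(4\kappa)$, then with probability tending to one all the $c_i$ lie in $[1/(2\kappa),2\kappa]$. It follows that, with probability tending to one,
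$$0\le\widehat L-\widehat L_2\le K\varepsilon^{q+1}\quad\text{on }D\cup\{\beta_0\},$$
where $K$ does not depend on $\varepsilon$. By (9) and (B.2), both gaps in (2) are at least a positive constant times $\varepsilon^q$. Fix $\varepsilon$ small and apply Lemma C.2. ∎

## B Proof of the auxiliary statements (B.1) to (B.4)

### Proof of (B.1)

We first reduce to a scalar covariate. By Kronecker's theorem, the analytic curve $t\mapsto x^*+\epsilon(\sin\omega_1t,\dots,\sin\omega_dt)$, with rationally independent frequencies, is dense in a small cube of $\mathcal S$. Composing $g$ with this curve preserves (H1), (H2) and the absence of ambiguous pairs. By Lemma C.1(b), it suffices to prove that the composed family is power-linear, and it suffices to do so locally.

So let $d=1$, and let primes denote derivatives in the covariate. Linearly independent analytic functions have a Wronskian that is not identically zero. We work near a point $(x^*,\gamma^*)$ where the Wronskian of $1,d_{\gamma,1},\dots,d_{\gamma,q}$ is nonzero. Steps 1 to 3 treat $q=2$, and Step 4 treats $q\ge3$.

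**Step 1: a common symmetry.** Let $p=\ell_\gamma'$. The Wronskian condition says that $(x,\gamma)\mapsto(x,p,p')$ maps a neighbourhood of $(x^*,\gamma^*)$ diffeomorphically onto an open box. On this neighbourhood,
$$p''=G(x,p,p')$$
for an analytic function $G(x,p,m)$.

Fix $(x_0,\gamma)$ in the neighbourhood. For small $s$, let $\gamma(s)$ be the parameter that leaves $p(x_0)$ unchanged and increases $p'(x_0)$ by $s$. With $h=x-x_0$, define
$$f_s(x)=\int_{x_0}^x(\ell_{\gamma(s)}'-\ell_\gamma')=\frac{sh^2}2+O(h^3),\qquad u=\partial_sf_s\big|_{s=0},\qquad v=\partial_s^2f_s\big|_{s=0}.$$
Then $u=\dot\gamma(0)^T\{d_\gamma-d_\gamma(x_0)\}=h^2/2+O(h^3)$. Choose the local analytic coordinate $y=h+O(h^2)$ in which $u=y^2/2$. We claim that *every $f_s$ is even in $y$*.

For $s\ne0$, $f_s$ has a nondegenerate critical point at $x_0$. So there is a local analytic involution $\iota$ with $\iota(x_0)=x_0$, $\iota'(x_0)=-1$ and $f_s\circ\iota=f_s$. The pairs $(x,\iota(x))$ are ties for $(\gamma(s),\gamma)$. Since this pair of parameters is not ambiguous, some $\xi\ne0$ satisfies $\xi^Td_\gamma\circ\iota=\xi^Td_\gamma$.

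Differentiating at $x_0$ gives $\xi^Td_\gamma'(x_0)=0$. The nonzero vector $\dot\gamma(0)$ is also orthogonal to $d_\gamma'(x_0)\ne0$. As $q=2$, it is parallel to $\xi$. Hence $u\circ\iota=u$, so $\iota$ is the map $y\mapsto-y$. This proves the claim.

**Step 2: the form of $G$.** Let $u_j$ and $v_j$ be the $j$th derivatives in $x$ at $x_0$. The function $v$ is even in $y$ and is $O(h^3)$, so $v=\lambda u^2+O(h^6)$ for some $\lambda$. Since $u^2=h^4/4+u_3h^5/6+O(h^6)$, we get
$$v_3=0,\qquad v_5=\tfrac{10}3\,u_3v_4.\tag{10}$$
With $\mathcal D=\partial_x+m\partial_p+G\partial_m$, we have $p'''=\mathcal DG$ and $p''''=\mathcal D^2G$. Therefore
$$u_3=G_m,\qquad v_3=G_{mm},\qquad v_4=(\mathcal DG)_{mm},\qquad v_5=(\mathcal D^2G)_{mm}.$$

The point $(x_0,\gamma)$ was arbitrary, so (10) holds on the whole box. Its first identity gives $G=A(x,p)m+H(x,p)$. Then
$$\mathcal DG=A_pm^2+(A_x+H_p+A^2)m+H_x+AH,$$
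$$\mathcal D^2G=A_{pp}m^3+(2A_{xp}+H_{pp}+4AA_p)m^2+(\text{terms affine in }m).$$
The second identity in (10) now reads
$$6A_{pp}m+4A_{xp}+2H_{pp}+8AA_p=\tfrac{20}3AA_p .$$
Thus $A_{pp}=0$ and $H_{pp}=-2A_{xp}-\frac23AA_p$. Write $A=-3\rho(x)p-a(x)$ and integrate twice in $p$. This gives
$$p''+(3\rho p+a)p'+\rho^2p^3+(a\rho-3\rho')p^2+bp+c=0,\tag{11}$$
where $\rho,a,b,c$ are analytic functions of $x$ alone.

**Step 3: $\rho$ is constant.** Fix $(x_0,\gamma)$ again. Subtract $\ell_\gamma$ from every log-risk, and take the coordinate $y$ of Step 1 as the covariate. The new family has no ambiguous pair and has a nonzero Wronskian, so it also satisfies an equation of the form (11).

Put $j=dx/dy$. The transformation multiplies $p$, $p'$ and $p''$ by $j$, $j^2$ and $j^3$ respectively, up to terms that are affine in the lower derivatives. It therefore preserves the coefficient of $pp'$, and the new function $\rho$ is $\rho(x(y))$.

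Work in the new family, and denote Taylor coefficients at $y=0$ by subscripts. By Step 1, for every small $s$, equation (11) has the odd solution $p=\partial_yf_s=sy+p_3y^3+\cdots$. Taking $s=0$ gives $c\equiv0$. The coefficients of $y^0$ and $y^1$ in (11) give
$$a_0=0,\qquad p_3=-\tfrac12\rho_0s^2-\tfrac16(a_1+b_0)s .$$
The coefficient of $y^4$ gives
$$12\rho_1sp_3+2\rho_0\rho_1s^3-6\rho_1sp_3+(\text{a fixed linear combination of }p_3,\ s,\ s^2)=0 .$$
The three displayed terms come from $3\rho pp'$, $\rho^2p^3$ and $-3\rho'p^2$. The left side is a polynomial in $s$ whose cubic coefficient is $-\rho_0\rho_1$. Hence $\rho\rho'=0$ at every $x_0$, and $\rho$ is constant.

Return to the original family. With $\rho$ constant, (11) is a second-order Riccati equation, and its classical linearization applies. If $\rho\ne0$, every function $w=g_\gamma^\rho$ solves
$$w'''+aw''+bw'+\rho cw=0 .$$
If $\rho=0$, the constants and the differences $\ell_\gamma-\ell_{\gamma'}$ solve this same equation. Its solution space has dimension three, which proves (B.1) for $q=2$.

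**Step 4: more than two parameters.** Shrink $B$ around $\gamma^*$, and choose a small open interval $I\ni x^*$. We can arrange that, for every $\gamma\in B$, each nonzero element of $W_\gamma$ has at most $q$ zeros in $I$, counted with multiplicity. Otherwise Rolle's theorem and a compactness argument would give a nonzero element of $W_{\gamma^*}$ with a zero of order $q+1$ at $x^*$, contradicting the Wronskian condition. In particular, $d_\gamma$ maps any $q+1$ distinct points of $I$ to affinely independent vectors.

Let $Z\subset I$ have $q-1$ points. The parameters $\gamma'$ near $\gamma$ for which $\ell_{\gamma'}-\ell_\gamma$ is constant on $Z$ form an analytic surface $\mathcal M(\gamma,Z)$. Its tangent plane at $\gamma'$ consists of the vectors $e$ such that $e^Td_{\gamma'}$ is constant on $Z$.

The two-parameter subfamily indexed by this surface satisfies (H1) and (H2). It has no ambiguous pair. Indeed, the pairs of points of $Z$ are ties for any two of its members, and their vectors span the normal space. An ambiguous pair for the subfamily would therefore be ambiguous for $g$.

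By Steps 1 to 3, the subfamily is power-linear, with some exponent $\rho=\rho(\gamma,Z)$. Lemma C.1(a) and the chain rule give
$$e^T(\nabla^2\ell_{\gamma'})e+\rho\,(e^Td_{\gamma'})^2\in W_{\gamma'}\tag{12}$$
for every $\gamma'\in\mathcal M(\gamma,Z)$ and every tangent vector $e$ at $\gamma'$.

Call $e\ne0$ *oscillating* at $\gamma$ if $e^Td_\gamma$ takes a common value $c$ at $q$ points of $I$. Such a vector exists for any $q$ given points. The function $(e^Td_\gamma-c)^2$ has $2q$ zeros, so $(e^Td_\gamma)^2\notin W_\gamma$. Hence an oscillating vector satisfies (12) for at most one $\rho$. This has two consequences.

- If $Z$ and $Z'$ differ in one point, the oscillating vector attached to $Z\cup Z'$ is tangent to both surfaces, so $\rho(\gamma,Z)=\rho(\gamma,Z')$. By successive exchanges, $\rho(\gamma,Z)=\rho(\gamma)$ does not depend on $Z$.
- At each $\gamma'\in\mathcal M(\gamma,Z)$, adding a point to $Z$ gives an oscillating tangent vector. So $\rho(\gamma')=\rho(\gamma)$.

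Fix distinct $x_0,\dots,x_q\in I$, and use the differences $\ell_\gamma(x_j)-\ell_\gamma(x_0)$ as local coordinates on $B$. Each coordinate line lies locally in one of the surfaces. So $\rho(\gamma)$ is constant on a coordinate cube.

Finally, the $q$ zeros of $e^Td_\gamma-c$ are simple, so the oscillating vectors form a nonempty open set. Each of them is tangent to one of the surfaces, and hence satisfies (12). This relation is quadratic in $e$, so it holds for all $e$. Polarization gives (6) on the cube, and Lemma C.1(c) concludes. ∎

### Proof of (B.2)

Choose times $0=t_0<t_1<\dots<t_q<\tau$ with $\Lambda_0(t_j)=\varepsilon^{q+1-j}$ for $1\le j\le q$. Put $t_{q+1}=\tau+1$ and $\nu_{q+1}=q^{-1}\sum_{j\le q}\nu_j$. Draw a label $j\in\{1,\dots,q+1\}$ with probabilities proportional to
$$1,\ \varepsilon,\ \dots,\ \varepsilon^{q-1},\ \varepsilon^{q+1}.$$
Given the label, let $X\sim\nu_j$ and $C=t_j$. Draw $T$ from $S_0(\cdot|X)$, independently of the label given $X$. This is a design, with $\pi=\varepsilon^{q+1}/(q+1)$.

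Let $j\le q$ and $t\in(t_{j-1},t_j]$. Only labels at least $j$ are at risk, and $\Lambda_0(t)\le\varepsilon$. Thus $\mu_t=\varepsilon^{j-1}\{\nu_j+O(\varepsilon)\}$ in total variation, and
$$k_{\mu_t}=\varepsilon^{j-1}\{k_{\nu_j}+O(\varepsilon)\}$$
uniformly on $D$. The interval has $\Lambda_0$-mass $\varepsilon^{q+1-j}(1+O(\varepsilon))$, so it contributes $\varepsilon^q\{k_{\nu_j}+O(\varepsilon)\}$ to (3). Since $P(Y>t_q)\le\varepsilon^{q+1}$, the interval $(t_q,\tau]$ contributes $O(\varepsilon^{q+1})$. ∎

### Proof of (B.3) and (B.4)

We use Lemma C.3 at most $Kn|\mathcal N|$ times. If $K_0$ is large enough, all these uses succeed together with probability at least $1-e^{-s}$.

Fix $r=g_0/g_\gamma\in\mathcal N$. Write $\widehat{\operatorname{var}}_t$ and $\widehat{\operatorname{cov}}_t$ for the moments under $\widehat E_t$, and put
$$\mathcal V=\int n\widehat Q_\gamma(t)\,\widehat{\operatorname{var}}_t(r)\,d\Lambda_0(t).$$
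On $[\kappa^{-2},\kappa^2]$, the derivative of $\varphi_\rho$ lies between two positive constants. Writing covariances as averages over pairs, we find that the compensator of $U(r)$ satisfies
$$\int n\widehat Q_\gamma(t)\,\widehat{\operatorname{cov}}_t(\varphi_\rho(r),r)\,d\Lambda_0(t)\ge c\mathcal V .$$
For the same reason, the predictable variation of the martingale part is at most $K\mathcal V$. Lemma C.3(a), with $\lambda$ a small constant, gives $U(r)\ge c\mathcal V-K\zeta$.

The subjects known to be cured belong to every risk set. Hence
$$\mathcal V\ge\frac{\theta_0}\kappa\ \min_{a\in[\kappa^{-2},\kappa^2]}\ \sum_{i=1}^n1\{Y_i>\tau\}\{r(X_i)-a\}^2 .$$
Since $P(Y>\tau|X)\ge\pi e^{-\kappa\theta_0}$, each summand has mean at least $c\sigma^2(r)$. Apply Lemma C.3(b) on a grid of values of $a$ with mesh $1/n$. This gives $\mathcal V\ge cn\sigma^2(r)-K\zeta$, and proves (B.3) on $\mathcal N$.

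As $\zeta/n$ is small, Lemma C.3(b) also shows that at least $cn$ subjects have $Y_i>\tau$. Hence $\widehat Q_\gamma\ge c_1$ on $[0,\tau]$ for all $\gamma\in B_0$, with $c_1$ a positive constant. We can then write
$$\widehat\Lambda_\gamma(t)-\bar r\Lambda_0(t)=\frac1n\sum_{i=1}^n\int_0^t\frac{dM_i}{\max(\widehat Q_\gamma,c_1)}+\int_0^t\widehat E_{t'}(r-\bar r)\,d\Lambda_0(t').$$
By Lemma C.3(a) with $\lambda=c_1\sqrt{\zeta/n}$, the first term is at most $K\sqrt{\zeta/n}$ in absolute value, uniformly in $t$. By Jensen's inequality, the square of the second is at most $Kn^{-1}\sum_i\{r(X_i)-\bar r\}^2$. By Lemma C.3(b), this is at most $K\{\sigma^2(r)+\zeta/n\}$. So (B.4) holds on $\mathcal N$.

On this event, $U(r)/n$, $\sigma^2(r)$, $\bar r$ and $\widehat\Lambda_\gamma$ are bounded, $K$-Lipschitz functions of $r$. Both statements therefore extend from the net to $\mathcal R$. ∎

## C Technical lemmas

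**Lemma C.1.** *Assume (H1).*

*(a) Under (H2), if $g$ is power-linear with exponent $\rho$, then $\varphi_\rho(g_{\gamma'}/g_\gamma)\in W_\gamma$ for all $\gamma,\gamma'$, and (6) holds.*

*(b) Let $B'\subset B$ be nonempty and open, and let $\mathcal S'\subset\mathcal S$ be dense in some open ball. If the restriction of $g$ to $B'\times\mathcal S'$ is power-linear, then so is $g$.*

*(c) Under (H2), if (6) holds with a constant $\rho$ on a nonempty open set of parameters, then $g$ is power-linear with exponent $\rho$.*

*Proof.* (a) The finite-dimensional space $V$ is closed under pointwise limits. Differentiating in $\gamma$ gives $g_\gamma^\rho W_\gamma\subset V$, and equality follows from (H2). This yields the first claim. Differentiating $g_\gamma^\rho d_{\gamma,j}\in V$ with respect to $\gamma_k$ gives (6).

(b) For $\rho\ne0$, power-linearity means that all determinants $\det[g(\gamma^{(i)},x^{(j)})^\rho]$ of order $q+2$ vanish. For $\rho=0$, fix $(\gamma^*,x^*)\in B'\times\mathcal S'$, and use the determinants of order $q+1$ of the kernel
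$$\ell_\gamma(x)-\ell_{\gamma^*}(x)-\ell_\gamma(x^*)+\ell_{\gamma^*}(x^*).$$
These determinants are analytic on a connected set. By continuity they vanish on an open subset, so they vanish identically.

(c) Let $w=g_\gamma^\rho(1,d_\gamma^T)^T$. By (6), $\partial w/\partial\gamma_k=A_k(\gamma)w$ for matrices $A_k$ that do not depend on $x$. They are continuous, as one sees by evaluating at $q+1$ points where the values of $w$ are independent. Integrate this linear system along segments starting from a fixed $\gamma^*$. The components of $w$ remain in $V=g_{\gamma^*}^\rho W_{\gamma^*}$. If $\rho\ne0$, this gives $g_\gamma^\rho\in V$ locally. If $\rho=0$, integrating $d_\gamma$ gives $\ell_\gamma-\ell_{\gamma^*}\in V$. Now apply (b). ∎

**Lemma C.2.** *Fix a design, and let $g$ be positive and of class $C^{k+1}$. Then $\widehat L$ and its derivatives up to order $k$ converge in probability to those of $L$, uniformly on compact subsets of $B$. Moreover, $\widehat\Lambda_{\gamma_0}(t)\to\Lambda_0(t)$ in probability for each $t$.*

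*Proof.* We argue as in Appendix C of PVE. For $|\alpha|\le k$, the functions $\partial_\gamma^\alpha g(\gamma,x)1\{y\ge t\}$ are products of a bounded class that is Lipschitz in $\gamma$ with indicators of half-lines. They have finite $L_1$ bracketing numbers, so they form a Glivenko–Cantelli class (van der Vaart and Wellner, 1996, Theorem 2.4.1).

Since $Q_\gamma$ is bounded away from zero on $[0,\tau]$, we may replace $\widehat Q_\gamma$ and its derivatives by their limits. What remains are averages of bounded functions that are Lipschitz in $\gamma$, and the same theorem applies to them. ∎

**Lemma C.3.** *For $\zeta>0$, each of the following holds with probability at least $1-2e^{-\zeta}$.*

*(a) If the $H_i$ are predictable, $|H_i|\le b$ and $0<\lambda\le1/b$, then*
$$\sup_t\Big|\sum_i\int_0^tH_i\,dM_i\Big|\le\lambda\sum_i\int H_i^2\,g_0(X_i)R_i\,d\Lambda_0+\frac\zeta\lambda .$$

*(b) If the $Z_i$ are i.i.d. in $[0,b]$, then $\ \frac12nEZ_1-b\zeta\le\sum_iZ_i\le2nEZ_1+b\zeta$.*

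*Proof.* These are standard exponential bounds. For (a), the process
$$\exp\Big\{\sum_i\int_0^t\lambda H_i\,dN_i-\sum_i\int_0^t(e^{\lambda H_i}-1)g_0(X_i)R_i\,d\Lambda_0\Big\}$$
is a nonnegative local martingale starting at one. Apply the maximal inequality for nonnegative supermartingales, together with $e^z\le1+z+z^2$ for $|z|\le1$. Then repeat with $-H_i$.

For (b), apply Markov's inequality to $\exp(\pm\sum_iZ_i/b)$, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. ∎
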